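# Compressed Gradient Tracking with Near-Optimal Total Communication on Every Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms of the number of agents $n$, how many bits an undirected network must carry to minimize an average of smooth nonconvex functions in high dimension. We first give a compressed gradient tracking algorithm for any strongly connected directed graph and any compressor with bounded relative error. It converges at the rate of centralized gradient descent. For a fixed compressor, the entire network transmits only $\tilde O(\Phi)$ compressed vectors per iteration on average. Here $\Phi\le2\sqrt{nD}$ is a Steiner-tree parameter and $D$ is the diameter. Under the Polyak–Łojasiewicz (P–Ł) condition, convergence is linear without knowledge of the P–Ł constant. We then prove matching lower bounds on every connected undirected graph with at least three agents. They hold for randomized algorithms with unlimited local computation. In particular, an $\varepsilon$-stationary point costs $\tilde\Theta(d\Phi L\Delta/\varepsilon^2)$ bits, where $d$ is the dimension, $L$ the smoothness constant and $\Delta$ the initial gap.

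## I. Introduction

In distributed learning and control, moving data between agents often costs more than processing it. Compression shortens the messages, but it may also increase their number. Its benefit is therefore measured by the total communication needed to reach a given accuracy.

Compressed gossip was analyzed in [2] and combined with gradient tracking in [3], [4]. Xu, Yi, Wen, Shi, Johansson and Yang [1, Theorems 1 and 2] treated nonconvex costs and compressors that may be both biased and non-contractive. They proved an $O(1/T)$ rate, and linear convergence under the P–Ł condition. Their step size is $O(\psi(1-\sigma)^3/L)$, where $\psi$ is the compression parameter and $1-\sigma$ is the spectral gap. Every link in the edge set $\mathcal E$ is used at every iteration. The number of compressed vectors that their bound requires for an $\varepsilon$-stationary point is thus of order at least
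$$\frac{|\mathcal E|}{\psi(1-\sigma)^3}\cdot\frac{L\Delta}{\varepsilon^2}.\tag{1}$$

Later work covers unbalanced graphs and wider classes of compressors [5], [6]. CED-EF [7] lowers the exponent of the spectral gap to two on undirected graphs. Without compression, accelerated gossip attains the exponent $1/2$ [8]. All these guarantees cost at least order $nL\Delta/\varepsilon^2$ transmitted vectors. On a star, sampling agents as in SPIDER [9] reduces $n$ to $\sqrt n$. On a general graph, the sampled agents must also be reached, which can be expensive.

As for lower bounds, Tyurin [10] characterized running time under link bandwidths for zero-respecting methods. The bit lower bounds for unrestricted algorithms in [11]–[13] concern convex problems and do not treat general topologies.

Our contributions are the following.

- We construct a compressed gradient tracking method with step size $1/(4L)$ (Algorithm 1). Theorem 1 replaces the factor $|\mathcal E|/(1-\sigma)^3$ in (1) by $\tilde O(\Phi)$. This is always $\tilde O(\sqrt{n/(1-\sigma)})$, and no weight matrix is needed.
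- Under the P–Ł condition with constant $\nu$, the same algorithm transmits $\tilde O(\psi^{-1}(\Phi L/\nu+n)\ln(\Delta/\varepsilon))$ compressed vectors (Theorem 2).
- We prove lower bounds in bits on each undirected graph, with no span assumption (Theorems 3 and 4). They match the upper bounds up to a power of $\log n$ (Theorem 5).

Several tools come from earlier work. Repeated compression of a residual is from [14]. Nested and dyadic variance reduction appear in [15], [16], and aggregation over Steiner trees in [10]. Our hard functions use the chain principle of [17] and the decreasing scales of [18]. They encode private data in auxiliary coordinates, as in [19]. Summing communication over disjoint cuts follows [20], and our treatment of random tables is in the spirit of presampling [21]. What we add is a sampling rule adapted to the network, a multi-party hard instance, and the proof that their costs agree on every undirected graph.

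Section II sets up the problem. Sections III and IV contain the upper and lower bounds, Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $|V|=(\mathbf E\|V\|^2)^{1/2}$ for a random vector $V$. We put $x_+=\max\{x,0\}$ and $\Lambda=\lfloor\log_2n\rfloor+1$. The symbols $\tilde O$ and $\tilde\Theta$ hide only powers of $\Lambda$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## II. Problem Formulation

The agents are the vertices of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $|\mathcal V|=n\ge2$. Agent $i$ knows $F_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1n\sum_iF_i$, whose infimum $F^\star$ is finite. The agents know the graph, and they share a starting point $X(0)$ and a random string. Let
$$\Delta\ge F(X(0))-F^\star,\qquad G=\frac1n\sum_i\|\nabla F_i(X(0))\|.$$

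**Assumption 1.** $\mathcal G$ is strongly connected.

**Assumption 2.** Every $F_i$ is $L$-smooth, that is, $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3.** For some $\nu>0$ and all $X$, $\frac12\|\nabla F(X)\|^2\ge\nu(F(X)-F^\star)$.

**Assumption 4.** For some $r>0$, $\psi\in(0,1]$ and $\varsigma\ge0$, the compressor $\mathcal C$ satisfies
$$\mathbf E\|\mathcal C(X)/r-X\|^2\le(1-\psi)\|X\|^2+\psi\varsigma^2\qquad\text{for all }X.$$
Each call uses fresh randomness.

The case $\varsigma=0$ is the class in [1, Theorems 1 and 2]. The additive term, also allowed in [5], [6], lets us use messages of finite length. A message is counted once for every link that it crosses.

Label the agents $1,\dots,n$ and call agent $n$ the root. For $U\subseteq\mathcal V$, let $\mathrm{St}(U)$ be the least number of links in a strongly connected subgraph containing $U$ and the root. Define
$$\Phi=\min_{\text{labelings}}\ \max_{\emptyset\ne U\subseteq\mathcal V}\ \frac{\min U}{n}\cdot\frac{\mathrm{St}(U)}{\sqrt{|U|}},\tag{2}$$
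and fix a minimizing labeling. Small labels serve to discount agents that are hard to reach.

Taking $U=\{n-1\}$ gives $\Phi\ge1$. Shortest-path trees to and from the root give $\mathrm{St}(U)\le2\min\{n,D|U|\}$. Hence $\Phi\le2\sqrt{nD}$.

## III. Compressed Gradient Tracking Algorithm: Sampled Steiner Trees

### A. Compressed Sums

Let $h=\lceil2\psi^{-1}\ln(64n^4)\rceil$. Given $V$, start from $Q=0$ and repeat $Q\leftarrow Q+\mathcal C(V-Q)/r$ a total of $h$ times. Call the result $\mathcal Q(V)$. Sending it over one link costs $h$ compressed vectors.

Suppose each agent $i\in U$ holds a vector $V_i$, and put $V_i=0$ outside $U$. The procedure $\mathrm{Sum}_U$ uses a tree directed toward the root within a subgraph attaining $\mathrm{St}(U)$. Each non-root vertex $i$ of the tree adds $V_i$ to the messages of its children, obtaining $I_i$. It sends $\mathcal Q(I_i)$ to its parent, and its *residual* is $I_i-\mathcal Q(I_i)$. All other residuals are zero. The root outputs $V_n$ plus the messages of its children.

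Messages from the root to $U$ are relayed unchanged along an outward tree in the same subgraph.

### B. Algorithm and Convergence

Let $P=2^J$ be the largest power of two not exceeding $\max\{1,n/\Phi\}$. Set
$$\eta=\frac1{4L},\qquad p_{ij}=\min\Big\{1,\frac{\Lambda^24^j\,i}{n^2}\Big\}.$$
The root stores the iterates $X(k)$ and the gradient estimates $Y(k)$. Every agent stores a common anchor $Z$ and its own residual $R_i$.

---

**Algorithm 1**

**Initialization:** Choose an integer $m_0\ge1$. Set $Z=X(0)$, $Y(0)=0$ and $R_i=\nabla F_i(X(0))/n$. Repeat $m_0$ times: add $\mathrm{Sum}_{\mathcal V}((R_i)_i)$ to $Y(0)$, and replace each $R_i$ by its new residual.

**Update rule:** For $k=1,2,\dots$, the root sets $X(k)=X(k-1)-\eta Y(k-1)$. One of two passes follows.

*Full pass, if $P$ divides $k$.*

1. The root sends $\mathcal Q(L(X(k)-Z))$ to all agents. They add $1/L$ times this vector to $Z$, obtaining $Z^+$.
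2. With $V_i=R_i+(\nabla F_i(Z^+)-\nabla F_i(Z))/n$, set $Y(k)=Y(k-P)+\mathrm{Sum}_{\mathcal V}((V_i)_i)$.
3. Replace $Z$ by $Z^+$ and each $R_i$ by its new residual.

*Sampled pass, otherwise.* Let $2^j$ be the largest power of two dividing $k$, and put $k^-=k-2^j$. We call $j$ the level of $k$.

1. Using the shared string, put each agent $i$ into $U$ independently with probability $p_{ij}$.
2. For $l\in\{k,k^-\}$, the root sends $\mathcal Q(L(X(l)-Z))$ to $U$. These agents add $1/L$ times this vector to $Z$, obtaining $\tilde X(l)$.
3. With $V_i=(\nabla F_i(\tilde X(k))-\nabla F_i(\tilde X(k^-)))/(np_{ij})$ for $i\in U$, set $Y(k)=Y(k^-)+\mathrm{Sum}_U((V_i)_i)$. The stored $Z$ and $R_i$ are unchanged.

---

**Theorem 1.** *Under Assumptions 1, 2 and 4, Algorithm 1 satisfies, for every integer $T\ge1$,*
$$\sum_{k=0}^{T-1}\mathbf E\|\nabla F(X(k))\|^2\le8L\Delta+2^{-m_0}G^2+726n^4\varsigma^2T.\tag{3}$$
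*The expected number of compressed vectors transmitted in the whole network to compute $X(0),\dots,X(T)$ is at most*
$$h\,(6\Lambda^3\Phi T+nm_0).\tag{4}$$

*Proof:* See Appendix B.

**Remark 1.** Suppose $\mathcal G$ has a doubly stochastic weight matrix $W$ with $\sigma=\|W-\frac1n\mathbf 1\mathbf 1^T\|<1$, as in [1]. The entries of $W^k$ are at least $1/n-\sigma^k$, so $D\le1+\ln n/(1-\sigma)$. Consequently $\Phi=\tilde O(\sqrt{n/(1-\sigma)})$. This bound needs no optimization: the proof also works with any labeling, shortest-path trees, and $2\sqrt{nD}$ in place of $\Phi$.

**Remark 2.** The agents can finish in exact consensus. Stop at a uniformly random $k<T$ and send $\tilde X(k)$ to everyone, at an extra cost of $hn$. The expected squared gradient norm at this point is at most $4/T$ times the right side of (3). This is also shown in Appendix B.

**Theorem 2.** *Under Assumptions 1–4, let $\theta=\min\{\nu/(4L),1/(2P)\}$. Then Algorithm 1 satisfies*
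$$\mathbf E[F(X(T))-F^\star]\le(1-\theta)^T\Big(\Delta+\frac{2^{-m_0}G^2}{4L}\Big)+\frac{91n^4\varsigma^2}{L\theta}.$$

*Proof:* See Appendix C.

**Remark 3.** As in [1], no parameter depends on $\nu$. For $\varsigma=0$, the last term vanishes in both theorems. A large $G$ only lengthens the initialization, since $m_0=O(\log(2+G^2/(L\Delta)))$ suffices.

## IV. Lower Bounds: Arbitrary Algorithms

In this section $\mathcal G$ is connected and undirected, so each edge is a pair of opposite links. We assume $n\ge3$.

An *algorithm* runs for a number of rounds fixed by the shared string. Each message is a word of a prefix-free binary code. It may depend arbitrarily on the sender's entire cost function, the randomness, and the messages the sender has received. Whether a link is used in a round is determined by the round number, the shared string, and the earlier messages between its endpoints. This convention prevents silence from carrying free information. At the end, one designated agent outputs $\hat X$.

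Let $\mathcal F(L,\Delta)$ consist of the problems satisfying Assumption 2 with $X(0)=0$, $F(0)-F^\star\le\Delta$ and $G^2\le2L\Delta$. Define
$$\Psi=\max\ \frac{\ell\,k^{3/2}s}{n}.\tag{5}$$
The maximum is over families of $k\ge2$ sets of $s$ agents each, with any two sets at distance at least $\ell\ge1$. The family of all singletons gives $\Psi\ge\sqrt n$. Below, $C_0$ is a sufficiently large absolute constant.

**Theorem 3.** *Let $T=L\Delta/\varepsilon^2\ge C_0\sqrt n$ and $d\ge C_0T(\sqrt n+\ln d)$. Suppose an algorithm achieves $\mathbf E\|\nabla F(\hat X)\|^2\le\varepsilon^2$ on all problems in $\mathcal F(L,\Delta)$. Then it transmits at least $c\,d\Psi T$ bits in expectation on one of them.*

*Proof:* See Appendix D.

**Theorem 4.** *Let $\kappa=L/\nu\ge C_0\sqrt n$, $0<\varepsilon\le\Delta/\kappa^2$, $T=\kappa\ln(\Delta/\varepsilon)$ and $d\ge C_0T(\sqrt n+\ln d)$. Suppose an algorithm achieves $\mathbf E[F(\hat X)-F^\star]\le\varepsilon$ on all problems in $\mathcal F(L,\Delta)$ that satisfy Assumption 3 with constant $\nu$. Then it transmits at least $c\,d\Psi T$ bits in expectation on one of them.*

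*Proof:* See Appendix E.

**Theorem 5.** *We have $\Phi\le C\Lambda^{7/2}\Psi$. In the setting of either Theorem 3 or Theorem 4, the optimal worst-case expected number of bits lies between*
$$c\,d\Psi T\qquad\text{and}\qquad C\Lambda^{15/2}\,d\Psi T.$$
*It is also $\tilde\Theta(d\Phi T)$. Algorithm 1 with a rounding quantizer attains the upper bounds.*

*Proof:* See Appendix F.

## V. Examples

Table I lists the coefficient of $L\Delta/\varepsilon^2$ in the total number of transmitted vectors, omitting $\psi$ and logarithms. The last column is the bound of Theorem 3 in units of $d$ bits.

**Table I.** Total communication on three networks.

| Network | $(1-\sigma)^{-1}$ | [1] | CED-EF [7] | Uncompressed accelerated gossip [8] | Algorithm 1 | Lower bound |
|---|---|---|---|---|---|---|
| Bounded-degree expander | $1$ | $n$ | $n$ | $n$ | $\sqrt n$ | $\sqrt n$ |
| Square grid | $n$ | $n^4$ | $n^3$ | $n^{3/2}$ | $\sqrt n$ | $\sqrt n$ |
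| Ring | $n^2$ | $n^7$ | $n^5$ | $n^2$ | $n$ | $n$ |

For expanders, $D=O(\log n)$. On the grid, take one column and about $\sqrt{|U|}$ equally spaced rows, and join the root and each agent of $U$ to the nearest row. This gives $\mathrm{St}(U)=O(\sqrt{n|U|})$. On the ring, two opposite arcs give $\Psi\ge cn$.

Now consider $k\ge2$ paths of equal length joined at one endpoint. Their outer halves give $\Psi\ge cn/\sqrt k$, which matches $\sqrt{nD}$. For $k\approx\sqrt n$, this graph has the same order of diameter as the grid, but its coefficient is $n^{3/4}$. Size and diameter alone therefore do not determine the cost.

## VI. Conclusions

Sampling Steiner trees at dyadic time scales reduces the network factor of compressed gradient tracking from $|\mathcal E|/(1-\sigma)^3$ to $\tilde O(\Phi)$. On undirected graphs in high dimension, no algorithm improves on this by more than a power of $\log n$.

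The results concern total traffic, and we do not claim an optimal number of rounds. Unlike gossip, Algorithm 1 uses knowledge of the graph, a common starting point and shared randomness. We leave open the logarithmic gap and the optimal network factor for directed graphs or small dimension.

## Appendix

Auxiliary symbols are local to each proof, except that Appendix C continues B and Appendix E continues D.

### A. Useful Lemmas

**Lemma 1.** *Let $\delta=1/(64n^4)$. Then $|\mathcal Q(V)-V|\le\delta|V|+\varsigma$. The output of $\mathrm{Sum}_U$ is $\sum_iV_i-\sum_iR_i'$, where its residuals $R'_i$ satisfy*
$$\sum_i|R_i'|\le2n\delta\sum_i|V_i|+2n\varsigma.$$

*Proof:* Iterating Assumption 4 bounds the mean squared error of $\mathcal Q(V)$ by $(1-\psi)^h|V|^2+\varsigma^2$, and $(1-\psi)^h\le\delta^2$.

The vector $I_i$ is the sum of the inputs in the subtree of $i$, minus the residuals of its proper descendants. This gives the output formula. It also gives $|R_i'|\le\delta\sum_l(|V_l|+|R_l'|)+\varsigma$, even when $U$ is random. Sum over $i$ and use $n\delta\le1/2$. ∎

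**Lemma 2 (Gilbert–Varshamov).** *The group $\{\pm1\}^m$ has a subgroup with at least $2^{m/8}$ elements, any two of which have inner product at most $m/2$.*

*Proof:* Take a maximal subgroup with minimum Hamming distance at least $m/4$. By maximality, every point is at distance less than $m/4$ from it. Each such Hamming ball has at most $2^{0.82m}$ points. ∎

A *character* of $\{\pm1\}^I$ is a product of coordinates. Characters form a vector space over $\mathbb F_2$ under multiplication.

**Lemma 3 (Chang [22]).** *Let $\mathcal T\subseteq\{\pm1\}^I$ have density $\mu>0$, and let $\beta>0$. The characters whose mean on $\mathcal T$ has absolute value at least $\beta$ span a space of dimension at most $2\beta^{-2}\ln(1/\mu)$.*

*Proof:* Let $S$ be the sum of $k$ linearly independent such characters, signed to have positive means on $\mathcal T$. On the whole cube they are independent uniform signs. Hence $e^{\beta^2k}\le\mathbf E_{\mathcal T}e^{\beta S}\le\mu^{-1}e^{\beta^2k/2}$. ∎

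**Lemma 4 (Kalyanasundaram–Schnitger; Razborov [23]).** *Two parties hold sets $A,B\subseteq\{1,\dots,k\}$ with $|A\cap B|\le1$. Every public-coin protocol that decides whether the sets intersect, with error at most $1/3$, uses at least $ck$ bits in the worst case.*

### B. Proof of Theorem 1

Fix $\omega\ge1$ with $\omega^P\le2$. Put $e(t)=Y(t)-\nabla F(X(t))$. For $l<T$, let $a_l=L|X(l+1)-X(l)|=|Y(l)|/4$, and let $a_l=0$ for $l\ge T$. With $A=\sum_l\omega^la_l^2$, we first prove
$$\sum_{t<T}\omega^t|e(t)|^2\le5A+2^{-m_0}G^2+726n^4\varsigma^2\sum_{t<T}\omega^t.\tag{6}$$
We use $P\le n$, $J\le\Lambda\le n$ and $\sum_{i\le n}1/i\le\Lambda$. Epoch $q$ consists of the times $qP\le t<(q+1)P$. Only times below $T$ are considered. Let $S_q$ be the sum of $a_l$ over epoch $q$, and let $\gamma=4n^3\delta=1/(16n)$.

**(i) Full passes.** Let $Z_q$ be the anchor in epoch $q$. Define
$$z_q=L|Z_q-X(qP)|,\qquad b_q=z_q+\sum_i|R_i|,$$
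using the residuals stored in that epoch. By induction, $Y(qP)+\sum_iR_i=\nabla F(Z_q)$. Hence $|e(qP)|\le b_q$.

Lemma 1 gives $z_{q+1}\le\delta(z_q+S_q)+\varsigma$. The inputs of the next full pass satisfy $\sum_i|V_i|\le b_q+S_q+z_{q+1}$. A second use of Lemma 1 gives
$$b_{q+1}\le\gamma(b_q+S_q)+4n\varsigma.$$
Likewise, the initialization gives $b_0\le\gamma^{m_0}G+4n\varsigma$. Therefore $b_q\le\bar b_q+5n\varsigma$, where
$$\bar b_0=\gamma^{m_0}G,\qquad\bar b_{q+1}=\gamma(\bar b_q+S_q).$$

**(ii) Sampled passes.** For a time $k$ of level $j$ in epoch $q$, let $\Delta_i=\nabla F_i(X(k))-\nabla F_i(X(k^-))$ and
$$\xi_k=\frac1n\sum_i\Big(\frac{\mathbf 1_{i\in U}}{p_{ij}}-1\Big)\Delta_i.$$
The $\xi_k$ are martingale differences. Independent sampling and the Cauchy–Schwarz inequality give
$$|\xi_k|^2\le\sum_i\frac{|\Delta_i|^2}{\Lambda^24^ji}\le\frac1{\Lambda2^j}\sum_{l=k^-}^{k-1}a_l^2.\tag{7}$$

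Both transmitted points satisfy $L|\tilde X(l)-X(l)|\le\pi_q$, where $\pi_q=\delta(z_q+S_q)+\varsigma$. Also $\sum_i1/(np_{ij})\le1+n/\Lambda\le n$. Using these points in place of the exact ones thus changes the sum by at most $2n\pi_q$, and $\sum_i|V_i|\le n(S_q+2\pi_q)$. By Lemma 1,
$$|e(k)-e(k^-)-\xi_k|\le2n\pi_q+2n^2\delta(S_q+2\pi_q)+2n\varsigma\le4n^2\delta(b_q+S_q)+6n\varsigma.$$

Starting from a time $t$ in epoch $q$, apply $k\mapsto k^-$ until $qP$ is reached. This takes at most $J\le n$ steps. Let $\Xi_t$ be the sum of the $\xi_k$ encountered. Then
$$|e(t)-\Xi_t|\le2b_q+\gamma S_q+6n^2\varsigma\le E_q,\qquad E_q:=2\bar b_q+\gamma S_q+11n^2\varsigma.\tag{8}$$

**(iii) Summation.** A term $\xi_k$ of level $j$ occurs in $\Xi_t$ exactly when $k\le t<k+2^j$. These times and the indices $l$ in (7) lie in one epoch, so $\omega^t\le2\omega^l$. For each fixed level, the intervals $[k^-,k)$ are disjoint. Orthogonality and (7) yield
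$$\sum_{t<T}\omega^t|\Xi_t|^2\le2JA/\Lambda\le2A.\tag{9}$$

Next, $\sum_qP\omega^{qP}\gamma^2S_q^2\le P^2\gamma^2A\le A/256$. For $B=\sum_qP\omega^{qP}\bar b_q^2$, the recursion gives
$$B\le P\bar b_0^2+4\gamma^2B+A/64,$$
so $B\le2P\bar b_0^2+A/63$. Consequently
$$\sum_{t<T}\omega^tE_{\lfloor t/P\rfloor}^2\le48P\bar b_0^2+\frac A2+363n^4\varsigma^2\sum_{t<T}\omega^t.\tag{10}$$
Finally, $96P\gamma^{2m_0}\le2^{-m_0}$. Thus (8)–(10) imply (6).

**(iv) Descent.** Smoothness and $\eta L=1/4$ give
$$F(X(k+1))\le F(X(k))-\frac\eta2\Big(\|\nabla F(X(k))\|^2+\frac34\|Y(k)\|^2-\|e(k)\|^2\Big).\tag{11}$$
Sum this inequality and use (6) with $\omega=1$. We obtain
$$\sum_{k<T}\Big(|\nabla F(X(k))|^2+\frac7{16}|Y(k)|^2\Big)\le8L\Delta+2^{-m_0}G^2+726n^4\varsigma^2T,\tag{12}$$
which proves (3).

By (10) and (12), $\sum_{t<T}E_{\lfloor t/P\rfloor}^2$ is also at most the right side of (3). Since $\pi_q\le E_q$, Remark 2 follows from smoothness.

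**(v) Communication.** Split the labels into the $\Lambda$ intervals $[g,2g)$, where $g$ is a power of two. At level $j$,
$$\mathbf E|U\cap[g,2g)|\le2\Lambda^24^jg^2/n^2.$$
The function $\mathrm{St}$ is subadditive, because all the subgraphs contain the root. By (2) and Jensen's inequality,
$$\mathbf E\,\mathrm{St}(U)\le\sum_g\frac{n\Phi}{g}\sqrt{\mathbf E|U\cap[g,2g)|}\le\sqrt2\,\Lambda^22^j\Phi.$$

A sampled pass costs at most $3h\,\mathrm{St}(U)$, and level $j$ occurs at most $T/2^j$ times. All sampled passes therefore cost at most $5h\Lambda^3\Phi T$ in expectation. Full passes cost at most $2hnT/P\le4h\Phi T$, and the initialization costs at most $hnm_0$. Since $\Lambda\ge2$, this proves (4). ∎

### C. Proof of Theorem 2

Take $\omega=(1-\theta)^{-1}$. Then $\omega^P\le2$, because $(1-\theta)^P\ge1-P\theta\ge1/2$. Let $f_k=\mathbf E[F(X(k))-F^\star]$. By (11) and Assumption 3,
$$\omega^{k+1}f_{k+1}\le\omega^kf_k+\frac{\eta\omega}2\,\omega^k\Big(|e(k)|^2-\frac34|Y(k)|^2\Big).$$
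Sum over $k<T$ and apply (6). The term $5A$ is absorbed by the negative terms. The claim follows from $\omega\le2$ and $\omega\sum_{t<T}\omega^t\le\omega^T/\theta$. ∎

### D. Proof of Theorem 3

The hard function has $N$ registers, and an approximate stationary point must contain a particular codeword in each of them. The blocks of each codeword are stored in the tables of separated groups of agents. To look up its block, a group must receive an address of order $d$ bits. All addresses reuse the same coordinates of $\mathbb R^d$.

**(i) A potential for one register.** Let $\mathcal U\subset\mathbb R^m$ be the code of Lemma 2, scaled to unit length. Write $\zeta=\|\zeta\|\theta$ and $y=(\|\zeta\|-1)_+$. Let $\varphi(x)=(8x-7)_+^2$. Let $\rho(y)=y^2$ for $y\le3$ and $\rho(y)=6y-9$ for $y\ge3$. For $A,B\subseteq\mathcal U$, define
$$R(\zeta)=\frac32y^2-\rho(y)\sum_{v\in\mathcal U}\big(\mathbf 1_A(v)+\mathbf 1_B(v)\big)\varphi(\langle v,\theta\rangle).$$
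In particular, $R=0$ on the unit ball.

The caps $\{\theta:\langle v,\theta\rangle\ge7/8\}$ are disjoint, since $\|v+v'\|\le\sqrt3<7/4$ for distinct codewords. Each function $\rho(y)\varphi(\langle v,\theta\rangle)$ is $C$-smooth. Indeed, it vanishes on the unit ball, $\rho$ grows at most linearly, and the first two derivatives of $\theta$ are $O(\|\zeta\|^{-1})$ and $O(\|\zeta\|^{-2})$. By disjointness, the sums over $A$ and over $B$ are each $C$-smooth.

Suppose $A\cap B=\{u\}$. We claim that $\nabla R(5u)=0$ and
$$\|\nabla R(\zeta)-\gamma u\|\ge\gamma/6\qquad(\|\zeta\|\le65/64,\ \gamma>0),\tag{13}$$
$$\|\nabla R(\zeta)\|\ge c\|\zeta-5u\|\qquad(\|\zeta\|\ge65/64).\tag{14}$$

In the cap of $v$, put $x=\langle v,\theta\rangle$ and $k=\mathbf 1_A(v)+\mathbf 1_B(v)$. Outside the open caps, put $k=0$. The radial and tangential parts of $\nabla R$ are
$$\big(3y-k\rho'(y)\varphi(x)\big)\theta\qquad\text{and}\qquad-\frac{k\rho(y)\varphi'(x)}{\|\zeta\|}(v-x\theta).$$
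Both vanish at $5u$.

Inequality (13) is immediate if $y=0$, so let $0<y\le1/64$. There are two cases.

- If $\langle u,\theta\rangle\le7/8$, then $k\le1$. The radial part is $a\theta$ with $a\ge y$, and the tangential part has norm at most $16y^2\le y/4$. Moreover $\|a\theta-\gamma u\|^2\ge a^2+\gamma^2-\frac74a\gamma\ge(a+\gamma)^2/16$. This gives (13).
- Otherwise $v=u$ and $k=2$. If $\varphi(x)\ge3/4$, the radial coefficient of $\nabla R-\gamma u$ is $y(3-4\varphi(x))-\gamma x\le-7\gamma/8$. If $\varphi(x)<3/4$, its tangential part has norm at least $\gamma\sqrt{1-x^2}\ge\gamma/6$.

For (14), let $y\ge1/64$. If $k\varphi(x)\le1$, the radial coefficient is at least $y\ge\|\zeta-5u\|/385$. Otherwise $v=u$ and $\varphi(x)>1/2$. With $\xi=\sqrt{1-x^2}$, the tangential part then has norm at least $c\xi$. The radial coefficient differs from $3y-2\rho'(y)$ by $2(1-\varphi(x))\rho'(y)\le192\xi$. Also $|3y-2\rho'(y)|\ge|y-4|/256$. Therefore
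$$\|\zeta-5u\|\le|y-4|+10\xi\le C\|\nabla R(\zeta)\|.$$

**(ii) The chain.** Fix positive integers $K,b,N$ with $m=Kb$ and $Nm\le d/2$. Fix scales $r_1\ge\dots\ge r_N>0$ and a number $\Gamma$ such that $\sum_{t'\ge t}r_{t'}^2\le\Gamma r_t^2$ for all $t$.

Write $X=(z_1,\dots,z_N,w)$ with $z_t\in\mathbb R^m$, and put $\zeta_t=z_t/r_t$. Let $M=\lfloor d/16\rfloor$. By Lemma 2, the space of $w$ contains unit vectors $e_1,\dots,e_{2^M}$ at mutual distance at least one.

An instance is specified by

- addresses $a_t\in\{1,\dots,2^M\}$, for $t\le N$;
- sets $A_t,B_t\subseteq\mathcal U$, whose potential from (i) is denoted $R_t$;
- tables $\tau_1,\dots,\tau_K$, each assigning an element of $\{\pm1\}^b$ to every *cell* $(t,q)$ with $t\le N$ and $q\le2^M$.

Let $\tau(t,q)\in\mathbb R^m$ be the concatenation of the $\tau_i(t,q)$, divided by $\sqrt m$. The instance is *matched* if $A_t\cap B_t=\{u_t\}$ and $\tau(t,a_t)=u_t$ for every $t$.

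Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and to zero on $[1/2,\infty)$. Define
$$\vartheta(x)=\int_0^x\chi(|x'|-2)\,dx',\qquad V_t(x)=\sum_q\chi(4\|x-e_q\|-1)\,\tau(t,q),$$
$$g_t=\chi(\|\zeta_t\|-2)\ \chi\Big(\sum_{t'<t}\chi(\|\zeta_{t'}\|-3)^2\Big),$$
$$H=\sum_tr_t^2g_t\Big[\vartheta(\langle e_{a_t},w\rangle/r_t)+\lambda\langle\zeta_t,V_t(w/r_t)\rangle\Big],$$
$$f=\sum_tr_t^2R_t(\zeta_t)+\frac\lambda2\|w\|^2-\lambda H.$$
Here $\lambda\in(0,1)$ is a small absolute constant.

*Smoothness.* The bumps in $V_t$ have disjoint supports. Thus $V_t$ and its first two derivatives are $O(1)$, and those of each of its $K$ blocks are $O(K^{-1/2})$.

Let $\Sigma$ be the inner sum in $g_t$. In the variables $\zeta$, its Hessian is block diagonal and bounded, and $\|\nabla\Sigma\|^2\le C\Sigma$. On the support of $g_t$ we have $\Sigma\le1/2$ and $\|\zeta_t\|\le5/2$. So $g_t$ has bounded first and second derivatives in $\zeta$. The bound $\|\zeta_t\|\le5/2$ also forces all later $g_{t'}$ to vanish nearby, so the $g_t$ have disjoint supports.

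Since the scales are nonincreasing, the $t$-th term of $H$ has gradient $O(r_t)$ and Hessian $O(1)$ in $X$. Hence $f$ is $C$-smooth. Moreover,
$$f=f_A+f_B+\sum_{i=1}^Kf_i.\tag{15}$$
Here $f_B$ collects the terms containing the sets $B_t$, and $f_i$ collects those containing $\tau_i$. The remainder $f_A$ depends only on the addresses and the sets $A_t$. The functions $f_A$ and $f_B$ are $C$-smooth, and each $f_i$ is $(C/\sqrt K)$-smooth.

*Large gradients.* Let the instance be matched. Call register $t$ *solved* at $X$ if $\|\zeta_t-5u_t\|\le1$. In that case $u_t$ is the codeword nearest to $\zeta_t/5$. We claim that
$$\|\nabla f(X)\|\ge cr_t\qquad\text{if }t\text{ is the first unsolved register.}\tag{16}$$
Earlier registers have $\|\zeta_{t'}\|\ge4$, so their terms in $H$ vanish near $X$. Thus $\|\nabla H(X)\|\le Cr_t$. If $\|\zeta_t\|\ge65/64$, then (14) gives $\|\nabla_{z_t}f\|\ge(c-C\lambda)r_t$. This proves (16) for small $\lambda$.

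If $\|\zeta_t\|<65/64$, then near $X$ we have $g_t=1$, and all other $g_{t'}$ vanish. With $x=w/r_t$ and $e=e_{a_t}$,
$$\nabla_wf=\lambda r_t\big[x-\vartheta'(\langle e,x\rangle)e+O(\lambda)\big],\qquad\nabla_{z_t}f=r_t\big[\nabla R_t(\zeta_t)-\lambda^2V_t(x)\big].$$
There are again two cases.

- If $\|x-e\|>1/4$, then $\|x-\vartheta'(\langle e,x\rangle)e\|>1/4$. Indeed, $\vartheta'(\langle e,x\rangle)=1$ when $\|x\|\le2$, and $|\vartheta'|\le1$ always. Hence $\|\nabla_wf\|\ge\lambda r_t/8$ for small $\lambda$.
- If $\|x-e\|\le1/4$, then $V_t(x)=u_t$. Now (13) gives $\|\nabla_{z_t}f\|\ge\lambda^2r_t/6$.

This proves (16), and we fix $\lambda$ from now on.

*The minimizer.* The point $X^\star=(5r_1u_1,\dots,5r_Nu_N,0)$ is stationary. Applying (14) to the separable function $f+\lambda H$ gives
$$\|X-X^\star\|^2\le C\|\nabla(f+\lambda H)(X)\|^2+49\sum_{t':\,\|\zeta_{t'}\|<65/64}r_{t'}^2.$$
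If every register is solved, then $\nabla H(X)=0$ and the sum is empty. Otherwise, let $t$ be the first unsolved register. The sum is then at most $\Gamma r_t^2$, and $\|\nabla H(X)\|\le Cr_t$. By (16), in both cases $\|X-X^\star\|^2\le C\Gamma\|\nabla f(X)\|^2$.

So $X^\star$ is the only stationary point. Since $f$ is coercive, $X^\star$ is its minimizer. Smoothness now yields
$$f(0)-f(X^\star)\le C\Gamma r_1^2,\qquad f(X)-f(X^\star)\le C\Gamma\|\nabla f(X)\|^2.\tag{17}$$

**(iii) Placement on the graph.** Choose a family in (5) with $ks\ge3$ and value at least $\Psi/2$. If a maximizer has $ks=2$, then $\Psi<2^{3/2}$ and the family of singletons will do. The neighborhoods of radius $\lceil\ell/2\rceil-1$ of the sets are disjoint, and each has at least $\ell/2$ vertices. Hence $\ell k\le2n$, and $s\sqrt k/n\ge1/(4\sqrt n)$.

Let $K=\lfloor k/2\rfloor$, and call the first $K$ sets $S_1,\dots,S_K$. Split the union of the other sets into $S_A$ and $S_B$, each of size at least $Ks/3$. Put
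$$\alpha=c_1Ls\sqrt K/n$$
for a small absolute constant $c_1$. Then $cL/\sqrt n\le\alpha\le L/\sqrt K$.

For $\iota\in\{A,B,1,\dots,K\}$, give every agent of $S_\iota$ the function $n\alpha f_\iota/|S_\iota|$. Give all other agents the zero function. By (15), $F=\alpha f$ and every local function is $L$-smooth. Only $f_A$ has a nonzero gradient at $0$. Therefore $G^2=\|\nabla F(0)\|^2\le2L(F(0)-F^\star)$.

Set $b=\lceil80K^{-1}\log_2d\rceil$, and suppose that $1\le N\le\alpha T/L$. The hypotheses on $T$ and $d$ give
$$n\le d,\qquad N\le d,\qquad2^{m/16}\ge d^5,\qquad Nm\le120d/C_0.\tag{18}$$
In particular, $d$ is large and $Nm/M$ is small when $C_0$ is large.

**(iv) The communication bound.** Draw a matched instance as follows. The addresses are uniform. Independently for each $t$, the pair $(A_t,B_t)$ is uniform among pairs of sets of size $\lfloor|\mathcal U|/3\rfloor$ with exactly one common element $u_t$. The tables are uniform subject to $\tau(t,a_t)=u_t$ for all $t$. Let
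$$W=2^{-13}\ell KNM,$$
so that $W\le d^3$.

*Claim. Any algorithm has probability at most $1/4$ of outputting $u=(u_1,\dots,u_N)$ while transmitting at most $W$ bits.*

We may fix the randomness of the algorithm. A transcript $\Pi$ consists of all messages together with the output. Only transcripts with at most $W$ message bits are considered. There are at most $2^{W+1+Nm}$ of them. An instance produces $\Pi$ exactly when each agent's input is consistent with that agent's part of $\Pi$.

Let $\mathcal T_i(\Pi)$ be the set of tables consistent with $\Pi$ for all agents of $S_i$, and let $\mu_i$ be its density. Put $\beta=2^{-Nm}/(40KN)$. Consider the characters that involve at most $N$ cells and whose mean on $\mathcal T_i$ has absolute value at least $\beta$. Let $\mathcal H_i(\Pi)$ be the set of cells that they involve. Choosing a basis among these characters and applying Lemma 3 gives
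$$|\mathcal H_i|\le2N\beta^{-2}\ln(1/\mu_i).\tag{19}$$
Call $(i,t)$ *exposed* if $(t,a_t)\in\mathcal H_i$. Call $t$ *hidden* if $(i,t)$ is exposed for at most $K/16$ indices $i$.

*Step 1: with high probability, some register is hidden.* The joint law of the addresses and $\tau_i$ has density at most $2^{Nb}$ with respect to the uniform law. Take a union bound over transcripts and over $i$. The probability that some $\mu_i<2^{-(W+2Nm+M)}$ is then at most $2K2^{-M}$. Outside this event, (18) and (19) give
$$|\mathcal H_i|\le2^{2Nm}d^{C}\le2^{M/2}\qquad\text{for all }i.$$

Consider the neighborhoods of $S_i$ with radii $0,\dots,\lceil\ell/2\rceil-1$. Call $i$ *light* if at most $NM/128$ bits enter one of them. Each directed link enters at most one of these neighborhoods, over all $i$ and all radii. So at most $256W/(\ell NM)=K/32$ indices are not light.

The only private data in such a neighborhood is $\tau_i$. Everything that happens inside it, and hence $\mathcal H_i$, is determined by $\tau_i$ and the string of entering bits. For fixed $\tau_i$, the runs in which $i$ is light therefore produce at most $n2^{NM/128+1}$ different sets $\mathcal H_i$.

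Uniform addresses hit a fixed set of at most $2^{M/2}$ cells for at least $N/32$ values of $t$ with probability at most $2^N2^{-NM/64}$. Hence the probability that some light $i$ with $|\mathcal H_i|\le2^{M/2}$ has at least $N/32$ exposed pairs is at most
$$Kn\,2^{Nb+N+1}\,2^{-NM/128}.$$
By (18), the two exceptional probabilities total at most $1/20$. Outside these events there are at most $KN/32+KN/32$ exposed pairs, so some $t$ is hidden.

*Step 2: a hidden register is rarely found.* Condition on the addresses and on all the sets. For $v\in\mathcal U^N$, let $P_v(\Pi)$ be the probability of $\Pi$ when the tables are uniform subject to $\tau(t,a_t)=v_t$ for all $t$. Let $P_\circ(\Pi)$ be its probability under unconstrained uniform tables. The tables are independent in both cases, so
$$P_v(\Pi)=I\prod_i\pi_i(v),\qquad P_\circ(\Pi)=I\prod_i\mu_i.$$
Here $I\in\{0,1\}$ records the consistency of the agents outside $S_1,\dots,S_K$. The factor $\pi_i(v)\le2^{Nb}\mu_i$ is the probability of $\mathcal T_i$ given the prescribed cells.

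Expand the indicator of the prescribed values in characters. This writes $\pi_i(v)/\mu_i$ as a sum over the $2^{Nb}$ characters on the cells $(t,a_t)$, $t\le N$. Each term is the character's mean on $\mathcal T_i$ times its value at the prescribed entries. If $(i,t)$ is not exposed, changing $v_t$ therefore changes $\pi_i(v)$ by at most $2^{Nb+1}\beta\mu_i$.

Let $u[v]$ denote $u$ with $u_t$ replaced by a codeword $v$. Suppose $v$ agrees with $u_t$ on every block $i$ for which $(i,t)$ is exposed. Changing the factors one at a time gives
$$|P_u(\Pi)-P_{u[v]}(\Pi)|\le2K\beta2^{Nm}P_\circ(\Pi)=\frac{P_\circ(\Pi)}{20N}.$$
If $t$ is hidden, the exposed blocks contain at most $m/16$ coordinates. Since the code is a subgroup, at least $2^{m/16}$ codewords agree with $u_t$ on them. Averaging over these codewords gives
$$P_u(\Pi)\le2^{-m/16}\sum_{v\in\mathcal U}P_{u[v]}(\Pi)+\frac{P_\circ(\Pi)}{20N}.$$

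Sum over the transcripts in which $t$ is hidden and $u_t$ is output correctly. Then average over the addresses and sets. We obtain
$$\Pr(t\text{ is hidden and }u_t\text{ is output})\le2^{-m/16}|\mathcal U|\,q_t+\frac1{20N}.\tag{20}$$
Here $q_t$ is the probability of outputting $u_t$ within $W$ bits in a modified experiment, where $\tau(t,a_t)$ is an independent uniform codeword.

In that experiment, all other data are independent of $(A_t,B_t)$ and can be drawn from public coins. This gives a protocol for the problem of Lemma 4 on $\lfloor|\mathcal U|/3\rfloor$ elements:

1. The parties pad their sets to that size from disjoint pools. They apply a public random injection into $\mathcal U$, obtaining $A_t$ and $B_t$.
2. The second party simulates $S_B$ and the first simulates all other agents. They abort if more than $W$ bits would pass between them.
3. With $m+2$ more bits, they check whether the $t$-th output lies in both sets.

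Disjoint sets never pass the check. Intersecting sets pass it with probability at least $q_t$. If $q_t>0$, then $\lceil2/q_t\rceil$ repetitions have error at most $e^{-2}<1/3$. Lemma 4 therefore gives $q_t\le C(W+m)/|\mathcal U|$.

Sum (20) over $t$ and add the bound from Step 1. By (18), the probability in the Claim is at most
$$\frac1{10}+CN(W+m)d^{-5}\le\frac14.$$
This proves the Claim.

**(v) Choice of scales.** Take all $r_t=C_1\varepsilon/\alpha$. Choose the absolute constant $C_1$ so large that, by (16), $\|\nabla F(X)\|\le2\varepsilon$ forces every register to be solved. Take $\Gamma=N=\lfloor c_2\alpha T/L\rfloor$. For small $c_2$, (17) gives $F(0)-F^\star\le\Delta$. For large $C_0$, we have $N\ge1$.

By Markov's inequality, $\hat X$ reveals $u$ with probability at least $3/4$. By the Claim, more than $W$ bits are transmitted with probability at least $1/2$. On some instance, the expected cost is therefore at least
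$$\frac W2\ge c\,\ell K\cdot\frac{s\sqrt K}{n}T\cdot d\ge c\,d\Psi T.\qquad∎$$

### E. Proof of Theorem 4

We use parts (i)–(iv) of Appendix D with
$$\Gamma=\frac{c_3\alpha}{\nu},\qquad r_t^2=\frac{c_4\Delta}{\alpha\Gamma}\Big(1-\frac1\Gamma\Big)^{t-1},\qquad N=\Big\lfloor\frac\Gamma4\ln\frac\Delta\varepsilon\Big\rfloor.$$
The absolute constant $c_4$ is chosen small, then $c_3$ small, and then $C_0$ large.

Since $\alpha\ge cL/\sqrt n$, we have $\Gamma\ge4$, $N\ge1$ and $c\alpha T/L\le N\le\alpha T/L$. The scales satisfy $\sum_{t'\ge t}r_{t'}^2\le\Gamma r_t^2$. By (17), $F(0)-F^\star\le\Delta$, and Assumption 3 holds with constant $\nu$.

Suppose some register is unsolved at $X$. The function $F$ is $C\alpha$-smooth, and $(1-1/\Gamma)^N\ge e^{-2N/\Gamma}\ge\sqrt{\varepsilon/\Delta}$. Hence (16) gives
$$F(X)-F^\star\ge\frac{\|\nabla F(X)\|^2}{2C\alpha}\ge c\alpha r_N^2\ge\frac{c\,c_4}{\Gamma}\sqrt{\Delta\varepsilon}\ge\frac{c\,c_4}{c_3}\varepsilon>4\varepsilon.$$
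The fourth inequality uses $\Gamma\le c_3\kappa$ and $\sqrt{\Delta\varepsilon}\ge\kappa\varepsilon$.

Thus $\hat X$ reveals $u$ with probability at least $3/4$. The Claim again gives an expected cost of at least $W/2\ge c\,d\Psi T$ on some instance. ∎

### F. Proof of Theorem 5

**(i) Covering most agents.** We first show the following for all integers $\ell,k\ge1$:
$$\text{all but }\frac{2\Lambda n\Psi}{\ell\sqrt k}\text{ agents lie in a union of }\Lambda k\text{ balls of radius }\Lambda\ell.\tag{21}$$

We use ball carving [24]. Pick an available agent. Let $i\ge0$ be the least integer such that its ball of radius $(i+1)\ell$ contains at most twice as many available agents as its ball of radius $i\ell$. Then $i<\Lambda$. The available agents in the smaller ball form a cluster, and all agents in the larger ball become unavailable.

Continue until no agent is available. The resulting clusters are more than $\ell$ apart, and they contain at least half of the initially available agents. Repeat with the unclustered agents. After $\Lambda$ phases, every agent is in a cluster.

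By (5), the $j$-th largest cluster of a phase has at most $n\Psi/(\ell j^{3/2})$ agents for $j\ge2$. Keep the $k$ largest clusters of each phase. Since $\sum_{j>k}j^{-3/2}\le2/\sqrt k$, this proves (21).

**(ii) Exceptional sets.** Apply (21) with $k=1$ and $\ell_0=\lceil4\Lambda\Psi\rceil$. Some ball of radius $\Lambda\ell_0$ then has at least $n/(2\Lambda)$ agents. Let its center $o$ be the root.

For $\mu\in\{1,\frac12,\frac14,\dots\}$, put $R=\Lambda^2\Psi/\mu$. Call an agent *far* if its distance from $o$ is at least $\Lambda\ell_0+\lceil2\Lambda\Psi/\mu\rceil$. This threshold is at most $8R$. By (5) with two sets, either the ball or the set of far agents has at most $\mu n/(4\Lambda)$ members. The ball is larger than this, so the bound applies to the far agents.

Let $E_\mu$ consist of the far agents and the exceptions in (21), taken over all powers of two $\ell\le n$ with $k=\lceil(8R/\ell)^2\rceil$. Each of these $\Lambda$ scales contributes at most $\mu n/(4\Lambda)$ agents. Hence $|E_\mu|\le\mu n/2$.

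**(iii) Steiner trees.** Take $j\ge2$ agents outside $E_\mu$, and let $x\le16R$ be their least mutual distance. If $x>2\Lambda$, choose a power of two $\ell$ with $2\Lambda\ell<x\le4\Lambda\ell$. Each ball in (21) contains at most one of the $j$ agents. So $j\le C\Lambda(R/\ell)^2$, which gives
$$x\le C\Lambda^{3/2}R/\sqrt j.$$
This also holds when $x\le2\Lambda$, because $R\ge\sqrt n$.

Now let $U$ be nonempty and disjoint from $E_\mu$. Repeatedly join a closest pair of $U$ by a shortest path and delete one of its two agents. Join the last agent to $o$. This gives
$$\mathrm{St}(U)\le C\Lambda^{7/2}\Psi\sqrt{|U|}/\mu.$$

The sets $\bigcup_{\mu'\le\mu}E_{\mu'}\setminus\{o\}$ are nested and have at most $\mu n$ elements. Label the agents so that these sets are initial segments and $o$ has label $n$. Given any nonempty $U$, choose $\mu$ with $\frac12\min U\le\mu n<\min U$. Then $U\setminus\{o\}$ avoids $E_\mu$. Substituting the last bound in (2) proves $\Phi\le C\Lambda^{7/2}\Psi$.

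**(iv) Counting bits.** Fix $\varsigma>0$. Given $X$, let $e\ge0$ be the least integer with $\|X\|\le2^e\varsigma$. Round each coordinate to the nearest multiple of $2^e\varsigma/(2\sqrt d)$. The error is at most $\max\{\|X\|/2,\varsigma/4\}$, so Assumption 4 holds with $r=1$ and $\psi=3/4$. The absolute values of the integer multipliers sum to at most $5d/2$. Writing them in unary with signs, together with $e$, takes at most $5d+e+1$ bits.

Run Algorithm 1 with $m_0=1$ for $T'$ iterations, as follows.

- For Theorem 3, take $T'=\lceil18T\rceil$ and $\varsigma^2=\varepsilon^2/(1452n^4)$. The root outputs $X(k)$ for a uniformly random $k<T'$.
- For Theorem 4, take $T'=\lceil\theta^{-1}\ln(3\Delta/\varepsilon)\rceil$ and $\varsigma^2=L\theta\varepsilon/(182n^4)$. The root outputs $X(T')$.

Theorems 1 and 2 give the required accuracy. Taking $U$ to be the upper half of the labels in (2) shows that $\Phi\ge c\sqrt n$. Hence $P\le C\sqrt n$, and in both cases $T'\le CT$ and $n\le C\Phi T$. By (4), the expected number of compressed vectors is at most $C\Lambda^4\Phi T$.

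It remains to bound $e$. Condition on the sample of the current pass, which is independent of the past. By (12) and parts (i)–(ii) of Appendix B, every compressor input has root mean square norm at most $Cn^C(L\Delta+\varsigma^2T')^{1/2}$. By Jensen's inequality, the conditional mean of $e$ is $O(\log(nT'+L\Delta/\varsigma^2))$. This is $O(d)$ in both settings.

The expected total is therefore at most $C\Lambda^4d\Phi T\le C\Lambda^{15/2}d\Psi T$ bits. Theorems 3 and 4 supply the lower bound $c\,d\Psi T\ge c\Lambda^{-7/2}d\Phi T$. ∎
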